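# Large-Sample Limits of Maximum Margin Discriminant Analysis: When Orthogonal Features Become Copies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum margin discriminant analysis (MMDA) extracts features by training a sequence of support vector machines with mutually orthogonal weight vectors. Orthogonality is meant to make the features different. In this paper, we ask what these features converge to as the number of training points $m$ grows. For any bounded kernel with a dense function space, we show that all the MMDA hyperplanes converge, after clipping, to the same Bayes optimal function, unless the posterior lies in an explicit exceptional class. For the Gaussian kernel, we identify the limits in this class too, provided that they stay inside the margin. If the regularization parameter is $C=m^{\theta-1}$ and $1/(2\theta)$ is not an integer, there are exactly $\min\{r,\lceil 1/(2\theta)\rceil\}$ distinct limits, where $r$ is a smoothness index of the posterior. Every later hyperplane repeats the last of them. In particular, with $C$ fixed, any two features become perfectly correlated, however smooth the posterior is.**

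***Index Terms*—Feature extraction, support vector machines (SVMs), consistency, orthogonality constraints, Krylov subspaces.**

## I. Introduction

A feature extractor should return features that are informative and that do not repeat one another. Kernel principal component analysis [1] returns uncorrelated features but ignores the labels. Kernel Fisher discriminant analysis [2] uses the labels but yields only one feature for two classes.

Maximum margin discriminant analysis (MMDA), due to Kocsor *et al.* [3], avoids both restrictions. It trains a support vector machine (SVM), then another whose weight vector is orthogonal to the first, and so on. Tsang *et al.* [4] scaled it to hundreds of thousands of patterns by using core sets. Their experiments use the Gaussian kernel and hold the parameter $C$ at one on all data sets.

The same recursion appears in recursive SVMs [5] and in iterative nullspace projection [6], where the directions are removed in order to erase a concept. Kernel concept erasure was studied in [7]. It is known that removing one well-chosen direction defeats linear prediction of a binary label under convex losses [8]. Recently, Jin *et al.* [9] showed by finite-dimensional examples that the number of directions removed by the recursion depends on the coordinates.

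These works do not identify what kernel MMDA estimates on a large sample. Consistency theory [10], [11] covers its first hyperplane. The later ones are constrained by random vectors computed from the same sample, and to our knowledge their limits have not been determined.

In this paper, we determine these limits. The weight vectors are orthogonal in feature space, whereas features are compared on the data. As the regularization weakens, an orthogonality constraint can often be met by a correction that is almost invisible on the data. We find exactly which constraints disappear in this way. The proofs use three familiar tools: source conditions [12], supremum-norm bounds for ridge regression [13], and the residual polynomials used to analyze kernel conjugate gradients [14].

Section II reviews MMDA, and Section III studies orthogonality constraints in the limit. Section IV states the main results, Section V gives examples, and Section VI concludes. The longer proofs are in Appendices I–V.

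Throughout, $E$ denotes expectation and $\hat E$ the sample average. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm in feature space. The subscript 2 refers to $L^2=L^2(\rho)$, where $\rho$ is the input distribution, and $L_0^2$ is the subspace of functions with mean zero. A bar, as in $\bar f$, denotes clipping to $[-1,1]$.

## II. Maximum Margin Discriminant Analysis

Let $(x_i,y_i)$, $i=1,\ldots,m$, be independent and identically distributed, with $y_i\in\{\pm1\}$. Put $f^*(x)=E[y\mid x]$, so that $\operatorname{sign}f^*$ is the Bayes classifier. Let $k$ be a measurable kernel with $k(x,x)\le1$ and feature map $\varphi$. We assume that its reproducing kernel Hilbert space $H$ is separable and dense in $L^2$. The Gaussian kernel has these properties for every distribution on $\mathbb R^d$ [15].

A hyperplane is a pair $f=(w,b)$ in $\tilde H=H\oplus\mathbb R$, with $f(x)=w(x)+b$ and $\|f\|^2=\|w\|^2+b^2$. After division by $Cm$, the objective used in [4] is

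$$\hat F(f)=\hat R(f)+\lambda\|f\|^2,\qquad \hat R(f)=\hat E(1-yf(x))_+^2,\qquad \lambda=\frac1{Cm}.\tag{1}$$

The $j$th MMDA hyperplane is

$$\hat f_j=(\hat w_j,\hat b_j)=\arg\min\{\hat F(f):\ w\perp\hat w_1,\ldots,\hat w_{j-1}\}.\tag{2}$$

The $j$th feature is $\hat w_j(x)/\|\hat w_j\|$, which is an increasing affine function of $\hat f_j(x)$. A zero weight vector gives no feature and imposes no constraint.

The population risk $R(f)=E(1-yf(x))_+^2$ has minimum $R^*=R(f^*)=1-\|f^*\|_2^2$. Moreover, $R(\bar f)=R^*+\|\bar f-f^*\|_2^2$.

## III. Orthogonality Constraints in the Limit

Define $T:L^2\to H$ by $Tg=\int k(\cdot,x)g(x)\,d\rho(x)$. It is injective because $H$ is dense. For $g\in L_0^2$,

$$\langle Tg,w\rangle=\langle g,w+b\rangle_2\qquad\text{for all }(w,b)\in\tilde H.\tag{3}$$

Taking $w=Tg$ shows that $Tg$ is almost everywhere (a.e.) constant only if $g=0$. Hence each member of

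$$\mathcal S=TL_0^2+\mathbb R$$

has a unique representation $(Tg,b)$, which we use to regard $\mathcal S$ as a subspace of $\tilde H$. We also need the inner products

$$\langle f,f'\rangle_\lambda=E[ff']+\lambda\langle f,f'\rangle,\qquad \langle f,f'\rangle_m=\hat E[ff']+\lambda\langle f,f'\rangle,$$

with norms $\|\cdot\|_\lambda$ and $\|\cdot\|_m$.

### A. Constraints That Can Survive

By (3), orthogonality to $Tg$ is a constraint that is continuous in $L^2$. The first lemma shows that no other kind can affect the limiting risk.

*Lemma 1:* Fix a sequence of samples along which $\lambda\to0$, $\hat Ef^2\to Ef^2$, and $\hat R(f)\to R(f)$ for every $f\in\tilde H$. Let $U_m\subset H$ and $\mathcal G\subset L_0^2$ be finite-dimensional subspaces. Suppose that $\mathcal G$ contains every $g\in L_0^2$ for which $Tg$ is a weak subsequential limit of bounded vectors $u_m\in U_m$. Then, for every $h\in L^2$ orthogonal to $\mathcal G$,

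$$\limsup_{m\to\infty}\ \min_{w\perp U_m}\hat F(f)\le R(h).$$

*Proof:* A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Since $R$ is continuous on $L^2$, we may therefore assume that $h=(w_0,b_0)\in\tilde H$.

By duality, the $\|\cdot\|_m$-distance from $h$ to the feasible subspace equals $\langle u_m,w_0\rangle$ for some $u_m\in U_m$ satisfying $|\langle u_m,w\rangle|\le\|(w,b)\|_m$ for all $(w,b)$. Testing with $(u_m,0)$ gives $\|u_m\|\le\sqrt{1+\lambda}$.

Any weak subsequential limit $u$ satisfies $|\langle u,w\rangle|\le\|w+b\|_2$. The Riesz theorem then gives $u=Tg$ with $g\in L_0^2$. Thus $g\in\mathcal G$, and $\langle u,w_0\rangle=\langle g,h\rangle_2=0$. The distance therefore tends to zero. Finally, $\sqrt{\hat F}$ is 1-Lipschitz in $\|\cdot\|_m$, and $\hat F(h)\to R(h)$. ■

### B. Limits of the Extracted Subspace

In general, cancellation among nearly equal functions can create new limiting directions. For weak limits in $H$, orthogonality prevents this.

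*Lemma 2:* Let $\rho(D)>0$. Suppose that $\hat f_1,\ldots,\hat f_s$ have orthogonal weight vectors and converge a.e. on $D$ to functions $z_1,\ldots,z_s$, none of which is a.e. constant on $D$. Then every weak limit of bounded vectors $u_m\in\operatorname{span}(\hat w_1,\ldots,\hat w_s)$ agrees a.e. on $D$ with a member of $\operatorname{span}(1,z_1,\ldots,z_s)$.

*Proof:* Since $|\hat f_q(x)-\hat f_q(x')|\le2\|\hat w_q\|$, the norms $\|\hat w_q\|$ are eventually bounded away from zero. Write $u_m=\sum_q a_q\hat w_q$. Orthogonality gives $|a_q|\|\hat w_q\|\le\|u_m\|$, so the $a_q$ converge along a subsequence. Weak convergence in $H$ implies pointwise convergence. We can thus pass to the limit in

$$u_m(x)-u_m(x')=\sum_q a_q\big(\hat f_q(x)-\hat f_q(x')\big).\qquad■$$

## IV. Limits of the MMDA Hyperplanes

### A. General Kernels

Let $D=\{x:|f^*(x)|<1\}$ be the region where the two classes overlap.

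*Theorem 1:* Suppose that $\rho(D)>0$, that $f^*$ is not a.e. constant on $D$, and that there is no nonzero $g\in L_0^2$ for which $Tg$ agrees a.e. on $D$ with a member of $\operatorname{span}(1,f^*)$. Let $C$ be bounded above, with $Cm\to\infty$. Then, for every fixed $j$,

$$\|\bar{\hat f}_j-f^*\|_2\to0\quad\text{in probability.}$$

The same holds if each problem (2) is solved only up to an additive error $o_P(1)$ in $\hat F$.

The proof is in Appendix II. Each hyperplane is thus a Bayes consistent classifier on its own. Equivalently, projecting out any fixed number of MMDA directions leaves an SVM that still attains the Bayes risk in the limit.

The hypothesis is mild. If $\rho(D)=1$, it says only that $f^*\notin\mathcal S$. For the Gaussian kernel, every $Tg$ is real analytic on $\mathbb R^d$. If $\rho$ has a density and $\rho(D)>0$, the hypothesis therefore holds unless $f^*$ agrees a.e. on $D$ with such an analytic function.

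### B. The Limiting Sequence

To treat smooth posteriors as well, put $h_0=f^*$. As long as it is possible, define $h_1,h_2,\ldots$ by

$$Th_i=h_{i-1},\qquad h_i\in L_0^2.$$

Whenever $h_1,\ldots,h_{j-1}$ exist, let

$$f_j=f^*-\big(\text{the }L^2\text{-projection of }f^*\text{ on }\operatorname{span}(h_1,\ldots,h_{j-1})\big).\tag{4}$$

In particular, $f_1=f^*$. The *depth* $r$ of $f^*$ is the least $j\ge1$ such that $h_j$ does not exist or $f_j=0$. If there is no such $j$, we put $r=\infty$.

*Property 1:* Let $N\le r$ be finite. Then $h_1,\ldots,h_{N-1}$ are linearly independent, and $f_j\notin\operatorname{span}(1,f_{j+1},\ldots,f_N)$ for $j<N$.

The proof is in Appendix I. It shows that $f_1,\ldots,f_N$ are distinct, even up to shifting and rescaling.

### C. The Gaussian Kernel

*Theorem 2:* Let $k(x,x')=\exp(-\|x-x'\|^2/\beta)$ on $[-1,1]^d$, with $\beta>0$ fixed. Let $\rho$ have a density bounded below by a positive constant. Let $C=m^{\theta-1+o(1)}$, where $\theta>0$ and $1/(2\theta)$ is not an integer, and put

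$$N=\min\left\{r,\ \left\lceil\frac1{2\theta}\right\rceil\right\}.\tag{5}$$

Assume that $\|f_j\|_\infty<1$ for $j\le N$. Then, for every fixed $j$,

$$\|\hat f_j-f_{\min\{j,N\}}\|_2\to0\quad\text{in probability.}$$

The proof is in Appendices III–V. The first $N-1$ constraints survive as orthogonality to $h_1,\ldots,h_{N-1}$ in $L^2$, and all the later ones disappear.

The two terms in (5) have different origins. The $i$th constraint can survive only if $h_i$ exists. In addition, MMDA implicitly estimates $h_i$, with a sampling error of about $\lambda^{-i}m^{-1/2}$. This error vanishes when $i<1/(2\theta)$. The main work is to show that, once it dominates, no fixed number of further steps can cancel it.

### D. Consequences for the Choice of $C$

Taking $\theta>1/2$ gives $N=1$. This includes fixed $C$, for which $\theta=1$.

*Corollary 1:* For the kernel and input distribution of Theorem 2, let $C$ be fixed and let $f^*$ be any nonconstant posterior mean with $\|f^*\|_\infty<1$. Then every $\hat f_j$ converges to $f^*$ in $L^2$, and the correlation under $\rho$ between any two MMDA features converges to one, both in probability.

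More generally, in the setting of Theorem 2, there are at least $s\ge2$ distinct limits exactly when $r\ge s$ and $\theta<1/(2s-2)$. A second limit requires $C$ to decay faster than $m^{-1/2}$, a third faster than $m^{-3/4}$, and a fourth faster than $m^{-5/6}$.

## V. Examples

### A. Every Threshold Occurs

Let $\rho$ be uniform on $[-1,1]^d$. On $L^2$, the Gaussian operator $T$ is compact, self-adjoint, and injective, and it preserves odd functions. For every $s$, it therefore has odd orthonormal eigenfunctions $\nu_1,\ldots,\nu_s$ with distinct eigenvalues $\mu_1,\ldots,\mu_s$. They are continuous and have mean zero.

Take $f^*=\kappa\sum_l\nu_l$, so that $h_i=\kappa\sum_l\mu_l^{-i}\nu_l$. By the Vandermonde determinant, $f_s\ne0$ and $f_{s+1}=0$. Hence $r=s+1$. All the $f_j$ are proportional to $\kappa$, so Theorem 2 applies for small $\kappa>0$. Table I shows the case $s=2$, where

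$$f_2=\kappa\,\frac{\mu_1-\mu_2}{\mu_1^2+\mu_2^2}\,(\mu_1\nu_1-\mu_2\nu_2).$$

TABLE I. LIMITS OF THE HYPERPLANES FOR $s=2$ AND $C=m^c$

| Range of $c$ | $\hat f_1$ | $\hat f_2$ | $\hat f_3,\hat f_4,\ldots$ |
|---|---|---|---|
| $c>-1/2$ | $f^*$ | $f^*$ | $f^*$ |
| $-3/4<c<-1/2$ | $f^*$ | $f_2$ | $f_2$ |
| $-1<c<-3/4$ | $f^*$ | $f_2$ | $0$ |

### B. A Small Offset Removes the Diversity

Add an arbitrarily small nonzero constant to this $f^*$. No nonzero constant lies in $TL_0^2$, so the depth drops to one. All the hyperplanes then converge to the new $f^*$ in all three ranges of Table I.

## VI. Conclusion

We determined the large-sample limits of the MMDA hyperplanes. Outside an explicit class of posteriors, they all estimate the same function. For the Gaussian kernel with noisy labels and fixed $C$, they do so inside this class as well. Distinct limits require both a special posterior and a rapidly decreasing $C$, and (5) gives their number.

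The results concern a fixed number of features and a fixed kernel. They do not address separable classes, the exponents with $1/(2\theta)$ an integer, or what a classifier might recover by magnifying the small differences between features. They also do not cover the core vector solver of [4] at a fixed tolerance, whose guarantee concerns an enclosing ball rather than (1).

## Appendix I: Proof of Property 1

Let $j<N$. Since $f_j\in\operatorname{span}(h_0,\ldots,h_{j-1})$, we have $f_j=Tg$ with $g\in\operatorname{span}(h_1,\ldots,h_j)$. As $f_j\neq0$, (3) gives $\langle f_j,g\rangle_2=\|Tg\|^2>0$. On the other hand, $g$ is orthogonal to $1,f_{j+1},\ldots,f_N$. This proves the second claim.

Since $f_j$ is orthogonal to $h_1,\ldots,h_{j-1}$ but not to $g$, the function $h_j$ is not in their span. This proves the first claim. ■

## Appendix II: Proof of Theorem 1

For fixed $C$, the immediate bound $\|\hat f_j\|=O(\sqrt m)$ is too weak for the usual Rademacher estimate. We improve it first.

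*Lemma 3:* Let $C$ be bounded above. If a random $f\in\tilde H$ satisfies $\hat F(f)\le R^*+o_P(1)$, then $\|\bar f-f^*\|_2=o_P(1)$.

*Proof:* The vectors $Z_i=(y_i-f^*(x_i))(\varphi(x_i),1)$ are bounded and have mean zero. Let $\Sigma=E[Z\otimes Z]$ and $\hat\Sigma=\hat E[Z\otimes Z]$. Put

$$\tau=m^{-1/4},\qquad v=(\Sigma+\tau)^{-1}\hat EZ,\qquad \alpha_i=(1-y_if^*(x_i))(1-\langle Z_i,v\rangle).$$

Since $\|v\|=O_P(m^{-1/4})$, all the $\alpha_i$ are nonnegative with probability tending to one, and $\hat E(2\alpha-\alpha^2)=R^*+o_P(1)$. Moreover,

$$z:=\hat E[\alpha y(\varphi(x),1)]=\tau v+(\Sigma-\hat\Sigma)v.$$

As $\Sigma$ has finite trace, dominated convergence gives

$$mE\|\tau v\|^2=\operatorname{tr}\big(\tau^2\Sigma(\Sigma+\tau)^{-2}\big)\to0.$$

The second term in $z$ is $O_P(m^{-3/4})$. Hence $\|z\|^2=o_P(1/m)=o_P(\lambda)$.

Now $t_+^2\ge2\alpha t-\alpha^2$ for $\alpha\ge0$. Therefore

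$$\hat R(f)+\tfrac\lambda2\|f\|^2\ge\hat E(2\alpha-\alpha^2)-2\|z\|^2/\lambda=R^*-o_P(1).$$

Subtracting this from the hypothesis gives $\lambda\|f\|^2=o_P(1)$, so $\|f\|=o_P(\sqrt m)$.

The clipped loss is 4-Lipschitz. Symmetrization and contraction [16] thus give

$$E\sup_{\|f\|\le L}|\hat R(\bar f)-R(\bar f)|=O(L/\sqrt m).$$

It follows that $R(\bar f)\le\hat R(\bar f)+o_P(1)\le\hat F(f)+o_P(1)\le R^*+o_P(1)$. ■

*Proof of Theorem 1:* We use induction on $j$. The sample conditions of Lemma 1 hold almost surely, by the law of large numbers and separability.

Suppose that the claim holds for all $q<j$. Every subsequence has a further subsequence along which, almost surely, $\bar{\hat f}_q\to f^*$ a.e. for all $q<j$. On $D$, the clipping can be dropped. By Lemma 2 and the hypothesis, Lemma 1 applies along this subsequence with $U_m=\operatorname{span}(\hat w_q:q<j)$, $\mathcal G=\{0\}$, and $h=f^*$. For $j=1$, it applies with $U_m=\{0\}$.

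Thus $\hat F(\hat f_j)\le R^*+o_P(1)$, for exact and approximate solutions alike. Lemma 3 completes the induction. ■

## Appendix III: Estimates for the Gaussian Kernel

From now on, we work under the assumptions of Theorem 2, so that $\lambda=m^{-\theta+o(1)}$. By [17], the functions

$$\phi_\alpha(x)=\sqrt{(2/\beta)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\|x\|^2/\beta},\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of $H$. For fixed $a>0$, put

$$n_a=\left\lfloor \frac{a\log(1/\lambda)}{\log\log(1/\lambda)}\right\rfloor.$$

Then $n_a!=\lambda^{-a+o(1)}$ and $e^{O(n_a)}=\lambda^{o(1)}$. Let $H_a=\operatorname{span}(\phi_\alpha:|\alpha|\le n_a)$, with orthogonal projector $\Pi_a$ in $H$.

*Lemma 4:* The following hold as $\lambda\to0$.

1) If $w\perp H_a$, then $\|w\|_\infty^2\le\lambda^{a+o(1)}\|w\|^2$.
2) If $w\in H_a$ and $0<a'\le a$, then $\|\Pi_{a'}w\|^2\le\lambda^{-a'+o(1)}\|w\|_2^2$.
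3) For all $f\in\tilde H$, $\|f\|_\infty\le\lambda^{o(1)}\|f\|_\lambda$.
4) For a constant $c_d>0$,
$$M_a:=\min_{w\in H}\big(\lambda^{-a}\|1-w\|_2^2+\|w\|^2\big)\sim c_d\,n_a^{d/2}.$$

*Proof:* Part 1) follows from Cauchy–Schwarz and $\sum_{|\alpha|=l}\phi_\alpha(x)^2\le(2d/\beta)^l/l!$.

For 2), write $w=p\,e^{-\|x\|^2/\beta}$ with $\deg p\le n_a$. The Lebesgue $L^2$ norm of $p$ on the cube is $O(\|w\|_2)$. Expanding $p$ in products of Legendre polynomials shows that the absolute values of its monomial coefficients sum to at most $e^{O(n_a)}\|w\|_2$. This gives 2), and also

$$\|w\|_\infty\le\lambda^{o(1)}\|w\|_2\qquad\text{for }w\in H_a.\tag{6}$$

Next, let

$$e_a=e^{-\|x\|^2/\beta}\sum_{l\le n_a/2}\frac{\|x\|^{2l}}{\beta^l\,l!}\in H_a.$$

The Taylor remainder gives $\|1-e_a\|_\infty^2\le\lambda^{a+o(1)}$. Together with 1), this shows that $f=w+b$ is uniformly within $\lambda^{1/2+o(1)}\|f\|\le\lambda^{o(1)}\|f\|_\lambda$ of $\Pi_1w+be_1\in H_1$. Applying (6) to the latter function proves 3).

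For 4), the identity $\sum_l\binom{2l}{l}(z/4)^l=(1-z)^{-1/2}$ gives

$$\|e_a\|^2=\sum_{|\alpha|\le n_a/2}\ \prod_{i=1}^d\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}=\binom{\lfloor n_a/2\rfloor+d/2}{\lfloor n_a/2\rfloor}\sim c_d\,n_a^{d/2}.$$

For $a'>a$, the choice $w=e_{a'}$ shows that $M_a\le\|e_{a'}\|^2+o(1)$. The minimizer $w$ therefore has $\|w\|\le\lambda^{o(1)}$ and $\|1-w\|_2^2\le\lambda^{a+o(1)}$. By 1), $\|\Pi_aw-e_a\|_2^2\le\lambda^{a+o(1)}$.

For $a'<a$, we have $\Pi_{a'}e_a=e_{a'}$, so 2) gives $\|\Pi_{a'}w-e_{a'}\|\to0$. Hence $\sqrt{M_a}\ge\|e_{a'}\|-o(1)$. Letting $a'\to a$ from both sides proves 4). ■

*Lemma 5:* There is a deterministic $\Delta=m^{-1/2+o(1)}=\lambda^{1/(2\theta)+o(1)}$ such that, with probability tending to one, all $f,f'\in\tilde H$ satisfy

$$|(\hat E-E)ff'|\le\Delta\|f\|_\lambda\|f'\|_\lambda,\tag{7}$$

$$|(\hat E-E)yf|\le\Delta\|f\|_\lambda,\tag{8}$$

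$$|\hat R(f)-R(f)|\le\Delta\quad\text{if }\|f\|_\lambda\le\log m.\tag{9}$$

*Proof:* Let $(v_l)$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_\lambda$. By part 3) of Lemma 4, $\sum_lv_l(x)^2\le L^2$ with $1\le L=m^{o(1)}$. Hence

$$E\sum_{l,l'}\big((\hat E-E)v_lv_{l'}\big)^2\le L^4/m,\qquad E\sum_l\big((\hat E-E)yv_l\big)^2\le L^2/m.$$

The ball in (9) has Rademacher complexity at most $L\log m/\sqrt m$, and the loss is $O(L\log m)$-Lipschitz on its range. The expected supremum in (9) is therefore $O(L^2\log^2m/\sqrt m)$. Markov's inequality gives all three bounds with $\Delta=L^2\log^3m/\sqrt m$. ■

We henceforth work on this event. In particular, $\|\cdot\|_m$ and $\|\cdot\|_\lambda$ agree up to a factor $1+o(1)$. We call a quantity *negligible* if it is $O(\lambda^c)$ for some fixed $c>0$.

## Appendix IV: The Least-Squares Hyperplanes

Define operators $B,\hat B$ on $\tilde H$, a map $\Lambda:L^2\to\tilde H$, and a vector $\hat\xi\in\tilde H$ by requiring, for all $f=(w,b)$ and $f'=(w',b')$, that

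$$\langle Bf,f'\rangle_\lambda=\langle\hat Bf,f'\rangle_m=\lambda\langle w,w'\rangle,\qquad \langle\Lambda h,f\rangle_\lambda=\langle h,f\rangle_2,\qquad \langle\hat\xi,f\rangle_m=\hat E[yf].$$

Each of $B$ and $\hat B$ is self-adjoint in its own inner product, has spectrum in $[0,1]$, and annihilates $(0,1)$. Put $\xi=\Lambda f^*$. By (7) and (8), both $\hat B-B$ and $\hat\xi-\xi$ have norm $O(\Delta)$. So, for fixed $i$,

$$\|\hat B^i\hat\xi-B^i\xi\|_\lambda=O(\Delta).\tag{10}$$

Let $p_1,p_2,\ldots$ be defined by (2) with the loss $(y-f(x))^2$ in place of $(1-yf(x))_+^2$. Put

$$\psi_i=\lambda^{-i}\hat B^i\hat\xi,\qquad K_j=\operatorname{span}(\psi_1,\ldots,\psi_j),\qquad K_0=\{0\}.$$

*Lemma 6:* With orthogonality taken in $\langle\cdot,\cdot\rangle_m$, the feasible set for $p_j$ is $K_{j-1}^\perp$, and $p_j$ is the projection of $\psi_0$ on it.

*Proof:* The objective is $\|f-\psi_0\|_m^2$ plus a constant, and the constraints are $\langle f,\hat Bp_q\rangle_m=0$. It suffices to show by induction that $\operatorname{span}(\hat Bp_1,\ldots,\hat Bp_j)=K_j$.

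Given this for $j-1$, we have $p_j\in\psi_0+K_{j-1}$, and so $\hat Bp_j\in K_j$. If $\hat Bp_j\notin K_{j-1}$, counting dimensions completes the step. Otherwise $\langle p_j,\hat Bp_j\rangle_m=0$, so $\hat Bp_j=0$. Then $\psi_1\in\hat BK_{j-1}$, and hence $K_j=\hat BK_{j-1}$. Counting dimensions gives $K_j=K_{j-1}$, which again completes the step. ■

For $f\in\tilde H$ and $h\in L^2$, write $\delta(f,h)=(\|f-h\|_2^2+\lambda\|f\|^2)^{1/2}$.

*Lemma 7:* For $0\le i<N$, we have $\delta(\psi_i,h_i)\to0$. If also $h_i\in\mathcal S$, then $\|\psi_i-h_i\|_\lambda$ is negligible.

*Proof:* Let $z=(Tg,0)$ with $g\in L_0^2$. The definitions and (3) give $\Lambda z=(I-B)z$ and $Bz=\lambda\Lambda g$. Hence

$$B\Lambda Tg=\lambda(I-B)\Lambda g,\qquad\text{and so}\qquad B^i\xi=\lambda^i(I-B)^i\Lambda h_i.\tag{11}$$

By (10), $\psi_i$ differs from $(I-B)^i\Lambda h_i$ by $O(\lambda^{-i}\Delta)$ in $\|\cdot\|_\lambda$. This is negligible because $i<1/(2\theta)$.

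Since $\|Bf\|_\lambda^2\le\langle Bf,f\rangle_\lambda\le\lambda\|f\|^2$, we have

$$\delta\big((I-B)^i\Lambda h_i,\,h_i\big)\le(i+1)\,\delta(\Lambda h_i,h_i).$$

Finally, $\Lambda h$ minimizes $\delta(\cdot,h)$. The minimum tends to zero by density, and it is at most $\sqrt\lambda\|h\|$ when $h\in\tilde H$. ■

The next lemma rules out cancellation among the higher terms. For $\pi(t)=\sum_i\pi_it^i$, put $|\pi|=\max_i|\pi_i|$.

*Lemma 8:* Suppose that either

(i) $N>1/(2\theta)$, or

(ii) $N<1/(2\theta)$ and $h_{N-1}=Tg+b_0$, with $g\in L_0^2$ and $b_0\ne0$.

Then there is $\gamma<N$ such that, for every fixed $s$, with probability tending to one,

$$\|\pi(\hat B)\hat\xi\|_m\ge\lambda^\gamma|\pi|\qquad\text{for all }\pi\text{ of degree at most }s.$$

*Proof:* Fix a small $\varepsilon>0$. The constants in the exponents $O(\varepsilon)$ below depend only on $s$. Consider the intervals

$$J_l=[\lambda^{(5l+4)\varepsilon},\lambda^{(5l+1)\varepsilon}],\qquad l=0,\ldots,s.$$

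Points in different intervals are at least $\lambda^{(5s+5)\varepsilon}$ apart. Apply Lagrange interpolation at the points where $|\pi(t)|$ is smallest in each interval. This shows that, for every $\pi$, there is an $l$ with

$$\min_{t\in J_l}|\pi(t)|\ge\lambda^{O(\varepsilon)}|\pi|.\tag{12}$$

It remains to bound the spectral mass in each interval from below. Fix $l$. For $i=0,1,2,3$, define $\sigma_i$ and $a_i$ by $\sigma_i=\lambda^{(5l+1+i)\varepsilon}=\lambda^{1-a_i}$. Then $J:=J_l=[\sigma_3,\sigma_0]$ and $a_1>a_2>a_3>0$.

*Case (i).* The operator $I-\hat B$ has finite rank, and the Rayleigh quotient of $\hat B$ is $\lambda\|w\|^2/\|f\|_m^2$. By parts 1) and 2) of Lemma 4, this quotient is below $\sigma_0$ on $H_{a_1}\times\{0\}$ and above $\sigma_3$ on $H_{a_2}^\perp\times\{0\}$. By the min–max principle, at least $\dim H_{a_1}-\dim H_{a_2}-1$ eigenvalues lie in $J$. This number tends to infinity.

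Choose an eigenvector $v=(w_v,b_v)$ with eigenvalue $t\in J$ and $\|v\|_m=1$. Since $\langle v,(0,1)\rangle_m=0$, we have $|b_v|=|\hat Ew_v|/(1+\lambda)\le\|w_v\|$. Therefore

$$\hat Ev^2=1-t-\lambda b_v^2\ge1-2t\ge\tfrac12.$$

Also $\|v\|_\infty\le m^{o(1)}$ by part 3) of Lemma 4.

This construction uses only the inputs and (7). Given the inputs, $m\langle\hat\xi,v\rangle_m=\sum_iy_iv(x_i)$ is a sum of independent terms bounded by $m^{o(1)}$. Its variance is at least $m(1-\|f^*\|_\infty^2)/2$. By the Berry–Esseen theorem, the conditional probability that $|\langle\hat\xi,v\rangle_m|\le m^{-1/2}\lambda^\varepsilon$ is at most $O(\lambda^\varepsilon)+m^{-1/2+o(1)}$.

A union bound over $l$ and (12) now give $\|\pi(\hat B)\hat\xi\|_m\ge\lambda^{1/(2\theta)+O(\varepsilon)}|\pi|$. Any $\gamma\in(1/(2\theta),N)$ works when $\varepsilon$ is small enough.

*Case (ii).* Let $Q$ be the spectral projector of $B$ for $J$. Put $\zeta=(0,1)-\Lambda1$. Then $\langle\zeta,f\rangle_\lambda=\lambda b$ for $f=(w,b)$, and $Q\zeta=-Q\Lambda1$. Let $\omega$ be $1/\lambda$ times the spectral measure of $\zeta$ for $B$, and put $\chi_i(t)=1/(t+\sigma_i(1-t))$. The variational formula for the inverse of $B+\sigma_i(I-B)$ gives

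$$\Gamma_i:=\int\chi_i\,d\omega=\sup_{f\ne0}\frac{b^2}{\|w\|^2+\lambda^{-a_i}\|f\|_2^2+\sigma_ib^2}=\frac1{M_{a_i}+\sigma_i}.$$

By part 4) of Lemma 4, each $\Gamma_i$ is of order $n_1^{-d/2}$, and $\Gamma_2/\Gamma_1\to(a_1/a_2)^{d/2}>1$.

We have $\chi_2\le(1+\lambda^\varepsilon)\chi_1$ above $J$, $\chi_2\le2\lambda^\varepsilon\chi_3$ below $J$, and $\chi_2\le1/\sigma_2$ on $J$. Hence, for small $\lambda$,

$$\omega(J)\ge\sigma_2\big(\Gamma_2-(1+\lambda^\varepsilon)\Gamma_1-2\lambda^\varepsilon\Gamma_3\big)\ge\sigma_3.$$

Thus $\|Q\Lambda1\|_\lambda\ge\sqrt{\lambda\sigma_3}$. On the other hand, (11) gives $\|Q\Lambda Tg\|_\lambda\le\lambda\|g\|_2/\sigma_3$. Using (11) again, and $(1-t)/t\ge1$ on $J$, we obtain

$$\|Q\xi\|_\lambda\ge\lambda^{N-1}\|Q\Lambda h_{N-1}\|_\lambda\ge\lambda^{N-1/2+O(\varepsilon)}.$$

By (12), $\|\pi(B)\xi\|_\lambda\ge\lambda^{N-1/2+O(\varepsilon)}|\pi|$. The error in (10) is $O(\lambda^N)$ because $N<1/(2\theta)$. So $\gamma=N-1/4$ works when $\varepsilon$ is small enough. ■

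## Appendix V: Proof of Theorem 2

It suffices to prove convergence along an arbitrary sequence of samples in the events of Lemma 5 and, where it applies, Lemma 8.

*1) The Initial Hyperplanes:* Let $j\le N$, and suppose that $h_{j-1}\in\mathcal S$. This is automatic for $j<N$. By Lemma 7 and (7), the Gram matrix of $\psi_0,\ldots,\psi_{j-1}$ in $\langle\cdot,\cdot\rangle_m$ differs negligibly from that of $h_0,\ldots,h_{j-1}$ in $L^2$. By Property 1, Lemma 6, and (4), $\|p_j-f_j\|_\lambda$ is negligible.

Part 3) of Lemma 4 then gives $p_j\to f_j$ uniformly. Hence $\|p_j\|_\infty<1$ for large $m$, and the two convex objectives agree near $p_j$. Induction on $j$ gives $\hat f_j=p_j$.

*2) Later Hyperplanes When $h_{N-1}\in\mathcal S$:* We show that $\|p_j-f_N\|_\lambda$ is negligible for every fixed $j>N$. The preceding argument then gives $\hat f_j=p_j\to f_N$ uniformly.

By Lemma 6, $p_j$ is the projection of $p_N$ on $K_{j-1}^\perp$. It therefore suffices to show that $\langle f_N,\psi\rangle_m$ is negligible, uniformly over

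$$\psi=\sum_{i=1}^{j-1}c_i\psi_i\quad\text{with }\|\psi\|_m\le1.$$

This is trivial if $f_N=0$. Otherwise, either $N=\lceil1/(2\theta)\rceil$, or $N=r<1/(2\theta)$ and $h_N$ does not exist. These are cases (i) and (ii) of Lemma 8. That lemma gives $|c_i|\le\lambda^{i-\gamma}$.

For a fixed $h=(Tg,b)\in\mathcal S$, (3) gives $\langle\hat Bh,f\rangle_m=\lambda\langle g,f\rangle_2$. Hence $\|\hat Bh\|_m=O(\lambda)$. Since $\|\psi_{N-1}\|_m=O(1)$, it follows for $i\ge N$ that

$$\langle h,\psi_i\rangle_m=\lambda^{N-1-i}\langle\hat Bh,\hat B^{i-N}\psi_{N-1}\rangle_m=O(\lambda^{N-i}).$$

Consequently,

$$\langle h,\psi\rangle_m=\sum_{i=1}^{N-1}c_i\langle h,\psi_i\rangle_m+O(\lambda^{N-\gamma}).\tag{13}$$

Each $\langle h,\psi_i\rangle_m$ in this sum differs negligibly from $\langle h,h_i\rangle_2$. Take $h=h_1,\ldots,h_{N-1}$ in (13). Their Gram matrix is invertible, so $c_1,\ldots,c_{N-1}$ are bounded. Now take $h=f_N$, which lies in $\mathcal S$ and is orthogonal to $h_1,\ldots,h_{N-1}$. The right side of (13) is then negligible, as required.

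*3) Later Hyperplanes When $h_{N-1}\notin\mathcal S$:* We prove by induction on $j\ge N$ that $\hat f_j\to f_N$ in $L^2$.

Put $c=(1-\|f^*\|_\infty)/2>0$. The conditional risk $t\mapsto E[(1-yt)_+^2\mid x]$ is continuously differentiable, with second derivative at least $2c$ away from $t=\pm1$. Its derivative on $[-1,1]$ is $2(t-f^*(x))$. Thus, whenever $\|h\|_\infty\le1$,

$$R(f)\ge R(h)+2\langle h-f^*,f-h\rangle_2+c\|f-h\|_2^2.\tag{14}$$

Taking $h=f^*$ and using (9), we find a constant $L$ such that $\hat F>1=\hat F(0)$ on the sphere $\|f\|_\lambda=L$. Convexity gives $\|\hat f_j\|_\lambda\le L$.

By step 1) and Lemma 6, $\langle\hat f_j,\psi_i\rangle_m=0$ for $1\le i<N$. Lemma 7 and (7) then give $\langle\hat f_j,h_i\rangle_2\to0$. The function $f_N-f^*$ lies in $\mathcal G:=\operatorname{span}(h_1,\ldots,h_{N-1})$, and $f_N\perp\mathcal G$. So (9) and (14), with $h=f_N$, yield

$$\hat F(\hat f_j)\ge R(f_N)+c\|\hat f_j-f_N\|_2^2-o(1).\tag{15}$$

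For the matching upper bound, note that $f_1,\ldots,f_{N-1}$ are nonconstant by Property 1. The coefficient of $h_{N-1}$ in $f_N$ is nonzero. This is clear for $N=1$, and follows from $f_N\ne f_{N-1}$ otherwise. Since $h_0,\ldots,h_{N-2}\in\mathcal S$, we get $f_N\notin\mathcal S$. Thus $f_N$ is nonconstant too.

Let $U_m=\operatorname{span}(\hat w_q:q<j)$. Suppose that $Tg$, with $g\in L_0^2$, is a weak subsequential limit of bounded vectors in $U_m$. Pass to a subsequence along which the earlier hyperplanes converge a.e. Lemma 2 gives

$$Tg=b_0+\sum_{i=0}^{N-1}a_ih_i$$

for some real coefficients. Since $h_{N-1}\notin\mathcal S$, we have $a_{N-1}=0$. Then $T(g-\sum_{i<N-1}a_ih_{i+1})$ is constant, which forces $g\in\mathcal G$.

Lemma 1, with $h=f_N$, now gives $\limsup\hat F(\hat f_j)\le R(f_N)$. Together with (15), this completes the induction. ■

## References

[1] B. Schölkopf, A. Smola, and K.-R. Müller, "Nonlinear component analysis as a kernel eigenvalue problem," *Neural Comput.*, vol. 10, pp. 1299–1319, 1998.

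[2] S. Mika, G. Rätsch, J. Weston, B. Schölkopf, and K.-R. Müller, "Fisher discriminant analysis with kernels," in *Proc. Neural Netw. Signal Process. IX*, 1999, pp. 41–48.

[3] A. Kocsor, K. Kovács, and C. Szepesvári, "Margin maximizing discriminant analysis," in *Proc. Eur. Conf. Mach. Learn.*, 2004, pp. 227–238.

[4] I. W.-H. Tsang, A. Kocsor, and J. T.-Y. Kwok, "Large-scale maximum margin discriminant analysis using core vector machines," *IEEE Trans. Neural Netw.*, vol. 19, no. 4, 2008.

[5] Q. Tao, D. Chu, and J. Wang, "Recursive support vector machines for dimensionality reduction," *IEEE Trans. Neural Netw.*, vol. 19, no. 1, 2008.

[6] S. Ravfogel, Y. Elazar, H. Gonen, M. Twiton, and Y. Goldberg, "Null it out: Guarding protected attributes by iterative nullspace projection," in *Proc. ACL*, 2020.

[7] S. Ravfogel, F. Vargas, Y. Goldberg, and R. Cotterell, "Kernelized concept erasure," arXiv:2201.12191, 2022.

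[8] N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman, "LEACE: Perfect linear concept erasure in closed form," in *Adv. Neural Inf. Process. Syst.*, 2023.

[9] T. Jin, S. Dong, H. Li, and C.-H. Chou, "Iterative erasure counts depend on the choice of coordinates," arXiv:2608.10566, 2026.

[10] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Ann. Statist.*, vol. 32, no. 1, 2004.

[11] I. Steinwart, "Consistency of support vector machines and other regularized kernel classifiers," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, 2005.

[12] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Found. Comput. Math.*, vol. 7, 2007.

[13] S. Fischer and I. Steinwart, "Sobolev norm learning rates for regularized least-squares algorithms," *J. Mach. Learn. Res.*, vol. 21, 2020.

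[14] G. Blanchard and N. Krämer, "Optimal learning rates for kernel conjugate gradient regression," in *Adv. Neural Inf. Process. Syst.*, 2010.

[15] I. Steinwart and A. Christmann, *Support Vector Machines*. New York: Springer, 2008.

[16] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.

[17] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.
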